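# Relaxation schedules for strongly nonexpansive mappings are either equivalent or incomparable for strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm of Iemoto, Hishinuma, and Iiduka approaches the fixed point set of a mapping $T$ by steps $(1-\lambda_n)I+\lambda_nT$, and large weights $\lambda_n$ have been recommended for it. We ask whether one choice of weights can give norm convergence for more mappings than another. To each schedule $\{\lambda_n\}\subset(0,1]$ with divergent sum we attach the class of strongly nonexpansive mappings that have a fixed point and whose orbits converge strongly from every initial point and every initial index. We also attach a damping function, which expresses $\sum\lambda_k(1-\lambda_k)$ in terms of $\sum\lambda_k$. In an infinite-dimensional real Hilbert space, two schedules have the same class if their damping functions, increased by one, agree up to constant factors. In every other case, neither class contains the other. In particular, there is a strongly nonexpansive $T$ such that $T^nx\to0$ for every $x$, although for each $\alpha\in(0,1)$ some orbit of $(1-\alpha)I+\alpha T$ converges only weakly. A second mapping behaves in the opposite way.

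**MSC:** 47H09; 47J20; 47J25

**Keywords:** strongly nonexpansive mapping; fixed point set; Krasnosel'skiĭ–Mann iteration; relaxation parameter; strong convergence

## 1 Introduction

Let $H$ be a real Hilbert space, let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$, and let $A:H\to H$ be monotone and hemicontinuous. Consider the variational inequality

$$\text{find } z\in \mathrm{Fix}(T)\text{ such that }\langle y-z,Az\rangle\ge0\text{ for all }y\in\mathrm{Fix}(T).\tag{1}$$

Yamada's hybrid steepest descent method [1] solves (1) when $A$ is strongly monotone and Lipschitz continuous. Iiduka [2] treated monotone $A$, under additional assumptions, by using the firmly nonexpansive mapping $(I+T)/2$. Iemoto, Hishinuma, and Iiduka [3] allowed any strongly nonexpansive mapping in its place. Their iteration can be written as

$$y_n=\bigl((1-\alpha)I+\alpha T\bigr)(x_n-r_nAx_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n,\tag{2}$$

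where $\alpha\in(0,1)$, and $\alpha=1$ is also admissible when $T$ itself is strongly nonexpansive. They proved weak convergence theorems and recommended a large $\alpha$, so that the iterates approach $\mathrm{Fix}(T)$ early.

In infinite dimensions the iterates may fail to approach $\mathrm{Fix}(T)$ in norm at all. So there is a question that comes before speed: *can one choice of weights give norm convergence for more mappings than another?* When $\sum r_n\|Ax_n\|<\infty$, iteration (2) is a summable perturbation of

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n\tag{3}$$

with $\lambda_n=(1-\alpha_n)\alpha$. We therefore study (3).

Weak convergence of (3) was proved by Bruck and Reich [4] for strongly nonexpansive $T$ and $\lambda_n\equiv1$, and by Reich [5] when $\sum\lambda_n(1-\lambda_n)=\infty$. Strong convergence can fail, as shown by Genel and Lindenstrauss [6], Güler [7], Hundal [8], and recently Bauschke and Tung [9, 10]. For linear $T$ it holds for all constant weights in $(0,1)$ [11], and indeed whenever $\sum\lambda_n(1-\lambda_n)=\infty$ [12]. Convergence can be transferred between schemes by means of almost-orbits; see the survey [13]. The closest result of this kind is due to Contreras and Peypouquet [14]. They compare forward iterations of a cocoercive operator with its flow for square-summable steps, and relax that restriction for gradients. We know of no earlier result that decides whether strong convergence of all orbits of a strongly nonexpansive $T$ implies, or is implied by, the same property of $(I+T)/2$.

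We answer the question for every pair of weight sequences. A *schedule* is a sequence $\lambda=\{\lambda_n\}_{n\ge1}\subset(0,1]$ with $\sum\lambda_n=\infty$. Its *nodes* $t^\lambda_n$ and its *damping function* $\tau_\lambda:[0,\infty)\to[0,\infty)$ are given by

$$t_n^\lambda:=\sum_{k<n}\lambda_k,\qquad \tau_\lambda(t_n^\lambda):=\sum_{k<n}\lambda_k(1-\lambda_k),$$

with $\tau_\lambda$ affine between consecutive nodes. A *$\lambda$-orbit* is a sequence $\{x_n\}_{n\ge m}$ satisfying (3), where $m\ge 1$ and $x_m\in H$ are arbitrary. Let $\mathcal S(\lambda)$ be the class of strongly nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)\ne\emptyset$ for which every $\lambda$-orbit converges strongly. We write $f\asymp g$ if $f/g$ and $g/f$ are bounded. For infinite-dimensional $H$ and any schedules $\lambda,\mu$, we prove:

- If $1+\tau_\lambda\asymp1+\tau_\mu$, then $\mathcal S(\lambda)=\mathcal S(\mu)$.
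- Otherwise, $\mathcal S(\lambda)\not\subset\mathcal S(\mu)$ and $\mathcal S(\mu)\not\subset\mathcal S(\lambda)$.

The second statement is the main contribution. It says that relaxation can both create and destroy norm convergence, and that no schedule has a strictly larger class than another.

Section 2 collects the tools. Section 3 proves the two statements and applies them to (2). Section 4 works out specific schedules, and Section 5 summarizes.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $P_C$ is the metric projection onto a closed convex set $C$. For $c\in[0,1]$ we put $T_c:=(1-c)I+cT$, and we put $F:=I-T$. Nonexpansivity of $T$ is equivalent to

$$2\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2,\tag{4}$$

that is, to firm nonexpansivity of $F/2$.

### 2.1 Strong nonexpansivity and relaxed orbits

A nonexpansive $T$ is *strongly nonexpansive* [4] if $Fx_n-Fy_n\to0$ whenever $\{x_n-y_n\}$ is bounded and $\|x_n-y_n\|-\|Tx_n-Ty_n\|\to0$. Metric projections have this property.

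The function $\tau_\lambda$ is nondecreasing and $1$-Lipschitz, with slope $1-\lambda_n$ on the $n$th *step* $[t_n^\lambda,t_{n+1}^\lambda]$. Steps have length at most one, which gives a counting rule that we use repeatedly. Over the indices $n$ for which $t_n^\lambda$ lies in an interval with endpoints $0\le p\le q$, the sum of $\lambda_n$ is within $1$ of $q-p$, and the sum of $\lambda_n(1-\lambda_n)$ is within $1$ of $\tau_\lambda(q)-\tau_\lambda(p)$.

The *$\lambda$-defects* of a sequence $\{y_n\}$ are the numbers $\|y_{n+1}-T_{\lambda_n}y_n\|$. The following facts are standard.

**Lemma 2.1** *Let $T$ be strongly nonexpansive, let $p\in\mathrm{Fix}(T)$, and let $\{x_n\}_{n\ge m}$ be a $\lambda$-orbit.*

(i) $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\lambda_n(1-\lambda_n)\|Fx_n\|^2$.

(ii) *$\|FT_cx\|\le\|Fx\|$ for all $x\in H$ and $c\in[0,1]$. Moreover, $\|Fx_n\|\downarrow0$, and $\{x_n\}$ converges weakly to a fixed point.*

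(iii) *For any sequence $\{y_n\}$, we have $\|x_n-y_n\|\le\|x_m-y_m\|+\sum_{m\le k<n}\|y_{k+1}-T_{\lambda_k}y_k\|$.*

*Proof* Part (i) follows from (4), and (iii) from the nonexpansivity of $T_c$. For (ii), note that
$$\|FT_cx\|\le\|T_cx-Tx\|+\|x-T_cx\|=\|Fx\|.$$
Also,
$$\|x_{n+1}-p\|\le\|x_n-p\|-\lambda_n\bigl(\|x_n-p\|-\|Tx_n-p\|\bigr).$$
Since $\sum\lambda_n=\infty$, the last bracket tends to $0$ along a subsequence. Strong nonexpansivity and the monotonicity of $\|Fx_n\|$ give $\|Fx_n\|\downarrow0$. Weak convergence follows from demiclosedness and Opial's argument [15]. □

By (iii), a sequence with summable $\lambda$-defects is, for each $\epsilon>0$, eventually within $\epsilon$ of some $\lambda$-orbit. If $T\in\mathcal S(\lambda)$, such a sequence is therefore Cauchy, and its limit is a fixed point.

### 2.2 Extension and Gaussian embedding

**Lemma 2.2** ([16]) *Let $D$ be a nonempty subset of a real Hilbert space $X$. Every firmly nonexpansive $G:D\to X$ has a firmly nonexpansive extension to $X$ with range in $\overline{\mathrm{conv}}\,G(D)$.*

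Let $\nu$ be the standard Gaussian measure on $\mathbb R$, with variable $\xi$. Let $Z$ be the space of complex-valued functions in $L^2(\nu)$, with the real inner product $\mathrm{Re}\int f\bar g\,d\nu$. Put

$$U_hf:=e^{ih\xi}f,\qquad \varphi_s:=e^{-s\xi^2/2}\ \ (s\ge0),\qquad \mathcal K:=\overline{\mathrm{conv}}\{\varphi_s:s\ge0\}.$$

Then

$$\langle U_h\varphi_s,\varphi_{s'}\rangle=(1+s+s')^{-1/2}\exp\Bigl(-\frac{h^2}{2(1+s+s')}\Bigr).$$

In particular $\|\varphi_s\|=(1+2s)^{-1/4}\to0$, so $\mathcal K$ is compact and contains $0$ and $1$. It is invariant under multiplication by $\varphi_s$. Its elements satisfy $0\le f\le1$, and hence $\|U_hf-f\|\le|h|\,\|\xi f\|\le|h|$. By bilinearity,

$$\|U_hf-U_{\tilde h}\tilde f\|\text{ is a nondecreasing function of }|h-\tilde h|\qquad(f,\tilde f\in\mathcal K).\tag{5}$$

Let $E$ be a separable Hilbert space and let $\dim H=\infty$. The Gaussian kernel is positive definite [17], so there is $\Phi:E\to H$ with

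$$\langle\Phi(a),\Phi(\tilde a)\rangle=e^{-\|a-\tilde a\|^2/2}.$$

The mapping $\Phi$ is injective and nonexpansive, its values are unit vectors, and $\Phi(a)\rightharpoonup0$ as $\|a\|\to\infty$. Its restriction to a line is congruent to the curve $h\mapsto U_h1$, whose second derivative has norm $\sqrt3$. Hence, for $c\in[0,1]$,

$$\bigl\|(1-c)\Phi(a)+c\Phi(\tilde a)-\Phi((1-c)a+c\tilde a)\bigr\|\le c(1-c)\|a-\tilde a\|^2.\tag{6}$$

## 3 Comparison of schedules over the fixed point set

We begin with schedules of comparable damping. The proof differentiates the distance between piecewise affine interpolants, a device familiar from error estimates for evolution equations [18].

**Theorem 3.1** *In any real Hilbert space, $1+\tau_\lambda\asymp1+\tau_\mu$ implies $\mathcal S(\lambda)=\mathcal S(\mu)$.*

*Proof* By symmetry, it suffices to take $T\in\mathcal S(\lambda)$ and show that a given $\mu$-orbit $\{x_n\}$ is Cauchy. Put $\tau:=\tau_\lambda+\tau_\mu$, and choose $M>0$ with $\tau\le M(1+\tau_\lambda)$ and $\tau\le M(1+\tau_\mu)$.

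Let $x(t)$ be the piecewise affine path with $x(t_n^\mu)=x_n$. Fix a large $\lambda$-node $a$, and let $y(t)$, $t\ge a$, be the corresponding path of the $\lambda$-orbit with $y(a)=x(a)$. Using right derivatives, put $v:=-x'$, $w:=-y'$, and $\delta:=\|v(a)\|$. By Lemma 2.1(ii), $\|v\|$ and $\|w\|$ are nonincreasing and at most $\delta$ on $[a,\infty)$.

Let $s$ and $\tilde s$ be the times elapsed since the last $\mu$-node and the last $\lambda$-node. Then $v=F(x+sv)$ and $w=F(y+\tilde sw)$, so (4) gives

$$\begin{aligned}\frac d{dt}\|x-y\|^2&\le-\|v-w\|^2+2\langle v-w,sv-\tilde sw\rangle\\&=-(1-2s)\|v\|^2-(1-2\tilde s)\|w\|^2+2(1-s-\tilde s)\langle v,w\rangle.\end{aligned}$$

Integrate from $a$ to a $\mu$-node $b>a$, using $\int_0^c(1-2s)\,ds=c(1-c)$. The first term contributes at most $0$ on complete $\mu$-steps and at most $\delta^2/4$ on the initial incomplete one. The second contributes at most $-\int_a^b\|w\|^2d\tau_\lambda$.

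For the third term, split $[a,b]$ into the intersections of $\mu$-steps $[p,p+\mu_j]$ with $\lambda$-steps $[q,q+\lambda_k]$. On each intersection $v$ and $w$ are constant, and the mean value of $s+\tilde s$ is
$$\min\{p+\mu_j,q+\lambda_k\}-\min\{p,q\}.$$
This number lies between $\mu_j$ and $\lambda_k$. The mean value of $1-s-\tilde s$ therefore lies in $[0,(1-\mu_j)+(1-\lambda_k)]$, and we obtain

$$\|x(b)-y(b)\|^2\le\frac{\delta^2}4-\int_a^b\|w\|^2d\tau_\lambda+2\int_a^b\|v\|\|w\|\,d\tau.\tag{7}$$

For $t\ge a$ we have $\tau(t)-\tau(a)\le M(\tau_\lambda(t)-\tau_\lambda(a))+M(1+\tau(a))$. Applying this to the level sets of a nonincreasing $g:[a,b]\to[0,\delta^2]$ gives
$$\int_a^bg\,d\tau\le M\int_a^bg\,d\tau_\lambda+M(1+\tau(a))\delta^2.$$
The same holds with $\tau_\mu$ in place of $\tau_\lambda$. Since $2\|v\|\|w\|\le M\|v\|^2+M^{-1}\|w\|^2$, inequality (7) yields

$$\|x(b)-y(b)\|^2\le M^2\int_a^\infty\|v\|^2d\tau_\mu+(M^2+2)(1+\tau(a))\|v(a)\|^2.\tag{8}$$

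By Lemma 2.1, the integral is finite and $\|v(a)\|\to0$. For $a>a_0$,
$$(1+\tau_\mu(a))\|v(a)\|^2\le(1+\tau_\mu(a_0))\|v(a)\|^2+\int_{a_0}^\infty\|v\|^2d\tau_\mu.$$
Hence the right side of (8) tends to $0$ as $a\to\infty$. Each path $y$ converges strongly, so $\{x_n\}$ is Cauchy. □

From now on $\dim H=\infty$. The converse requires two lemmas. The first produces a strongly nonexpansive mapping from data that are merely nonexpansive.

**Lemma 3.1** *Let $D_1,D_2,\dots$ be compact subsets of the closed unit ball of $H$, each containing $0$. Put $D:=\bigcup_nD_n$ and $C:=\overline{\mathrm{conv}}\,D$. Let $W:D\to D$ be nonexpansive with $W0=0$, and suppose that*
$$\sup_{x\in D_n}\|x-Wx\|\to0,\qquad \sup_{x\in D_n}|\langle x,h\rangle|\to0\quad(h\in H).$$
*Given $\delta_n>0$, there is a strongly nonexpansive $T:H\to C$ with $\mathrm{Fix}(T)=\{0\}$ and $\|Tx-Wx\|\le\delta_n$ on $D_n$. For every schedule $\lambda$, it has the following properties.*

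(i) *If some sequence $\{y_n\}$ with $\inf\|y_n\|>0$ has summable $\lambda$-defects, then $T\notin\mathcal S(\lambda)$.*

(ii) *If $T\notin\mathcal S(\lambda)$, there are a $\lambda$-orbit $\{z_n\}\subset C$ with $\|z_n\|\downarrow\ell>0$ and points $d_n\in D$ with $\langle z_n,d_n\rangle\ge\ell^2/2$. Each $D_j$ contains $d_n$ for only finitely many $n$.*

*Proof* Let $X$ be the closed span of $D$, which is separable. The set $(I-W)(D)$ is relatively compact, so its closed convex hull is compact. By Lemma 2.2 applied to $(I-W)/2$, there is a nonexpansive extension $\widetilde W:X\to X$ of $W$ such that $B:=I-\widetilde W$ has relatively compact range.

Let $\{h_j\}$ be dense in $X\setminus\{0\}$, and put $X_j:=\{x\in X:\langle x,h_j\rangle\le1\}$ and $Q_j:=I-P_{X_j}$. Choose $n_j$ such that $D_n\subset X_j$ for $n>n_j$. Define
$$\eta_j:=2^{-j}\min\{1,\delta_1,\dots,\delta_{n_j}\},\qquad L:=I-\sum_j\eta_jQ_j,\qquad T:=P_C\widetilde WLP_C.$$
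Since $\|Q_jx\|\le\|x\|$, we have $\|Tx-Wx\|\le\|Lx-x\|\le\delta_n$ on $D_n$. The mapping $L$ is a convex combination of $I$ and the projections $P_{X_j}$, so

$$\|Lx-Ly\|^2\le\|x-y\|^2-\sum_j\eta_j\|Q_jx-Q_jy\|^2.\tag{9}$$

Clearly $T0=0$. If $Tx=x$, then $x\in C$ and $\|x\|\le\|Lx\|$. By (9), $x$ lies in every $X_j$, so $x=0$.

Since $P_C$ is strongly nonexpansive and $C$ is bounded, it suffices to check the defining condition of strong nonexpansivity for $\widetilde WL$ on bounded sequences $\{x_n\},\{y_n\}\subset X$. Suppose that $\|x_n-y_n\|-\|\widetilde WLx_n-\widetilde WLy_n\|\to0$. Then the sum in (9) tends to $0$, and so $(x_n-y_n)-(Lx_n-Ly_n)\to0$.

If $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ along a subsequence, it also follows that $(\langle x,h\rangle-1)_+=(\langle y,h\rangle-1)_+$ for every $h=h_j$. By density this holds for all $h\in X$, which forces $x=y$. Thus $Lx_n-Ly_n\rightharpoonup0$. By (4) and the relative compactness of the range of $B$,
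$$\|BLx_n-BLy_n\|^2\le2\langle BLx_n-BLy_n,Lx_n-Ly_n\rangle\to0.$$
Hence $T$ is strongly nonexpansive.

All orbits of $T$ converge weakly to $0$, so (i) follows from Lemma 2.1(iii). For (ii), every $\lambda$-orbit satisfies $d(x_{n+1},C)\le(1-\lambda_n)d(x_n,C)$, so $d(x_n,C)\to0$. If $\lim\|x_n\|>0$, the orbit $\{z_n\}$ started from $P_Cx_m$ at a large index $m$ stays in $C$ and has $\|z_n\|\downarrow\ell>0$. The points $d_n$ exist because $\|z_n\|^2\le\sup_{d\in D}\langle z_n,d\rangle$. The last assertion holds because $\langle z_n,\cdot\rangle\to0$ uniformly on compact sets. □

The second lemma selects time scales on which $\mu$ damps strongly and $\lambda$ hardly damps at all.

**Lemma 3.2** *Suppose that*

$$\sup_{t\ge0}\frac{1+\tau_\mu(t)}{1+\tau_\lambda(t)}=\infty.\tag{10}$$

*Then there are numbers $4=N_0<N_1<\cdots$ and $\omega_1\ge\omega_2\ge\cdots>0$, and an infinite set $\mathcal M\subset\mathbb N$ containing $1$, such that for all $k\ge1$ and $m\in\mathcal M$,*

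$$N_k\ge4N_{k-1},\qquad\omega_k\le\frac{2^{-k}}{N_{k-1}},\qquad\omega_k^2\tau_\mu(N_k)=k^4,\tag{11}$$

$$\omega_k^2\bigl(\tau_\lambda(t_m^\lambda+N_k)-\tau_\lambda(t_m^\lambda)+1\bigr)\le2^{-k}.\tag{12}$$

*Proof* By (10), $\liminf_{t\to\infty}(1+\tau_\lambda(t))/\tau_\mu(t)=0$. In particular, $\liminf_{t\to\infty}\tau_\lambda(t)/t=0$.

Put $m_1:=1$. Given $N_{k-1}$ and $m_k$, choose $N_k$ so that $\omega_k:=k^2\tau_\mu(N_k)^{-1/2}$ satisfies (11), is at most $\omega_{k-1}$ if $k>1$, and satisfies
$$\omega_k^2\bigl(\tau_\lambda(N_k)+t^\lambda_{m_k}+2\bigr)\le2^{-k}.$$
Then choose $m_{k+1}>m_k$ with $\tau_\lambda(t^\lambda_{m_{k+1}}+N_k)-\tau_\lambda(t^\lambda_{m_{k+1}})\le1$. Such an index exists, since otherwise $\tau_\lambda$ would grow at least linearly.

Let $\mathcal M:=\{m_j:j\ge1\}$. For $m=m_j$ with $j\le k$, inequality (12) follows because $\tau_\lambda$ is $1$-Lipschitz. For $j>k$, the bracket in (12) is at most $2$. □

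We fix these numbers for the next two theorems. Put $I_1:=[0,N_1)$ and $I_k:=[N_{k-1},N_k)$ for $k\ge2$, and define
$$\omega(t):=\omega_k\ \ (t\in I_k),\qquad\theta(t):=\int_0^t\omega,\qquad\varepsilon(t):=(1+t)^{-2}+\omega(t)-\omega(t+1).$$
The function $\theta$ is strictly increasing and concave. It is unbounded, since $\theta(N_k)\ge\omega_kN_k\ge k^4/\omega_k$.

Let $u\ge0$ and $u_n:=u+t_n^\lambda-t_m^\lambda$ for $n\ge m$. The counting rule gives

$$\sum_{n\ge m}\lambda_n\varepsilon(u_n)\le R(u):=2\sum_{j\ge\lfloor u\rfloor}\bigl((1+j)^{-2}+\omega(j)-\omega(j+2)\bigr),\tag{13}$$

where $R(u)$ is finite and tends to $0$ as $u\to\infty$. This bound is valid for every schedule, in particular for $\mu$. For the schedule $\lambda$ and $m\in\mathcal M$, inequality (12) also gives

$$\sum_{n\ge m}\lambda_n(1-\lambda_n)\omega(u_n)^2\le\sum_{k:\,N_k>u}2^{-k}.\tag{14}$$

We first show that additional damping can create strong convergence. Moving along a Gaussian curve and then extending the mapping is the device used by Bauschke and Tung [9]. Here we must also control all $\mu$-orbits of the extension.

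**Theorem 3.2** *If $\dim H=\infty$ and (10) holds, there is $T\in\mathcal S(\mu)\setminus\mathcal S(\lambda)$ with $\mathrm{Fix}(T)=\{0\}$.*

*Proof* There are three steps:

(a) Construct $T$ and show that $T\notin\mathcal S(\lambda)$.

(b) Bound the residual from below at points correlated with the curve.

(c) Show that $T\in\mathcal S(\mu)$.

(a) Take $E=\mathbb R$ and $\gamma(t):=\Phi(\theta(t))$. Put $D_n:=\{0\}\cup\gamma([n-1,n])$, $W0:=0$, and $W\gamma(t):=\gamma(t+1)$. The concavity of $\theta$ makes $W$ nonexpansive. Lemma 3.1 provides $T$ with
$$\|T\gamma(t)-\gamma(t+1)\|\le\min\{(1+t)^{-2},\omega(t)^2\}.$$
Both $c(\theta(t+1)-\theta(t))$ and $\theta(t+c)-\theta(t)$ lie in $[c\,\omega(t+1),c\,\omega(t)]$. Together with (6), this gives

$$\|T_c\gamma(t)-\gamma(t+c)\|\le c\,\varepsilon(t)+c(1-c)\omega(t)^2.\tag{15}$$

By (13) and (14), the unit vectors $\gamma(t_n^\lambda)$ have summable $\lambda$-defects. Hence $T\notin\mathcal S(\lambda)$.

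(b) Fix $\eta\in(0,1)$ and put $J_k:=\lceil8/(\eta\omega_k)\rceil\le16/(\eta\omega_k)$. We claim that, for all large $k$,

$$z\in C,\quad t\in I_k,\quad t\le N_k-J_k,\quad\langle z,\gamma(t)\rangle\ge\eta\quad\Longrightarrow\quad\|Fz\|\ge\frac{\eta^2\omega_k}{64}.\tag{16}$$

Put $\chi:=\|Fz\|+\omega_k^2$. Nonexpansivity gives $\|z-\gamma(t+j+1)\|\le\|z-\gamma(t+j)\|+\chi$. These distances are at most $2$, so $\langle z,\gamma(t+j)\rangle\ge\eta-2j\chi$.

On the other hand, $\theta$ has slope $\omega_k$ on $[t,t+J_k]$. Comparing a Gaussian sum with its integral gives
$$\sum_{j=0}^{J_k-1}\langle z,\gamma(t+j)\rangle\le1+\frac{\sqrt{2\pi}}{\omega_k}\le\frac4{\omega_k},$$
first for $z\in D$ and then for $z\in C$. Averaging over $j$ yields $\eta-J_k\chi\le\eta/2$. Thus $\chi\ge\eta^2\omega_k/32$, and (16) follows because $\omega_k\to0$.

(c) Suppose that $T\notin\mathcal S(\mu)$. Take the $\mu$-orbit $\{z_n\}$ of Lemma 3.1(ii), and put $\eta:=\ell^2/8$. For each large $m$ there is $u=u(m)$ with $\langle z_m,\gamma(u)\rangle\ge4\eta$, and $u(m)\to\infty$. Below, $o(1)$ refers to $m\to\infty$. For $n\ge m$ put
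$$u_n:=u+t_n^\mu-t_m^\mu,\qquad s_n:=\mu_n(1-\mu_n)\omega(u_n)^2.$$
For fixed $m$ and large $k$, the indices with $u_n<N_k$ contribute at least $\omega_k^2(\tau_\mu(N_k)-u-t_m^\mu-1)$ to $\sum s_n$. Thus $\sum s_n=\infty$ by (11).

Let $m'$ be the least index with $\sum_{m\le n<m'}s_n\ge\eta$. By (13), (15), and Lemma 2.1(iii),
$$\|z_n-\gamma(u_n)\|\le\|z_m-\gamma(u)\|+\eta+o(1)\qquad(m\le n<m').$$
Both distances are at most $2$, and $\|z_m\|^2-\|z_n\|^2\le\|z_m\|^2-\ell^2=o(1)$. Hence $\langle z_n,\gamma(u_n)\rangle\ge2\eta-o(1)\ge\eta$ for these $n$.

Therefore (16) applies to $z_n$ unless $u_n\in I_k\cap(N_k-J_k,N_k)$ for some $k$. The exceptional indices contribute at most $\sum_{k:\,N_k>u}\omega_k^2(J_k+1)=o(1)$ to $\sum s_n$. By Lemma 2.1(i),
$$\|z_m\|^2-\ell^2\ge\sum_{n\ge m}\mu_n(1-\mu_n)\|Fz_n\|^2\ge\Bigl(\frac{\eta^2}{64}\Bigr)^2(\eta-o(1)).$$
The left side tends to $0$, a contradiction. □

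We now show that additional damping can also destroy strong convergence. The state will carry a profile $f\in\mathcal K$. At the start of $I_k$, the mapping pushes $f$ toward $1$ by an amount of order $1/k$, and it shrinks the whole state at a rate proportional to $\|f\|^2$. A $\lambda$-orbit can keep the profile $1$, so its losses add up like $\sum1/k$. A $\mu$-orbit nearly erases the profile before the next push, so its losses are controlled by $\sum1/k^2$. A similar contrast between first-order motion and second-order loss drives Hundal's example [8].

**Theorem 3.3** *If $\dim H=\infty$ and (10) holds, there is $T\in\mathcal S(\lambda)\setminus\mathcal S(\mu)$ with $\mathrm{Fix}(T)=\{0\}$.*

*Proof* There are four steps:

(a) Construct $T$.

(b) Estimate one relaxed step.

(c) Show that $T\notin\mathcal S(\mu)$.

(d) Show that $T\in\mathcal S(\lambda)$.

The letter $K$ denotes absolute constants.

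(a) For $k\ge1$, $N=N_{k-1}$, and $t\in[N,2N]\subset I_k$, put
$$\beta(t):=\frac{\min\{t-N,\,2N-t\}}{40\,k^{1/2}N^{3/2}}.$$
Put $\beta:=0$ elsewhere, and let $b:=\beta^2$. Using (11), we have

$$b(t)\le\frac1{1+t},\qquad b(t)\omega(t)\le\frac3{(1+t)^2},\qquad b\le\frac1{2kN_{k-1}}\ \text{ on }I_k.\tag{17}$$

Let $E:=\mathbb R\times Z$ and $\sigma(t):=\log(1+t)$. For $t\ge0$ and $f\in\mathcal K$, define
$$\begin{aligned}a(t,f)&:=\bigl(\sigma(t),\,U_{\theta(t)}f\bigr),\\ Va(t,f)&:=a\bigl(t+1,\,(1-b(t))f+b(t)\bigr),\\ Ga(t,f)&:=\bigl(0,\,2^{-1/2}\beta(t)U_{\theta(t)}f\bigr).\end{aligned}$$
We claim that any $a=a(t,f)$ and $\tilde a=a(\tilde t,\tilde f)$ satisfy

$$\|Va-V\tilde a\|^2+\|Ga-G\tilde a\|^2\le\|a-\tilde a\|^2.\tag{18}$$

Put $q(t):=\beta(t)U_{\theta(t)}1$, so that $\|q(t)\|=\beta(t)$. Write $z:=U_{\theta(t)}f$ and $z^+:=(1-\beta^2)z+\beta q$, and use tildes for the second point. We may assume that $\beta\ge\tilde\beta$. Then $d:=\|q-\tilde q\|\ge\beta-\tilde\beta$, and
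$$z^+-\tilde z^+=(1-\beta^2)(z-\tilde z)+\bigl[\beta(q-\tilde q)+(\beta-\tilde\beta)\tilde q-(\beta^2-\tilde\beta^2)\tilde z\bigr].$$
The bracket has norm at most $4\beta d$. Convexity of the squared norm gives
$$\|z^+-\tilde z^+\|^2\le(1-\beta^2)\|z-\tilde z\|^2+16d^2.$$
Moreover, $\|Ga-G\tilde a\|^2\le\beta^2\|z-\tilde z\|^2+d^2$. By (5) and the concavity of $\theta$, the second coordinates of $Va$ and $V\tilde a$ are at distance at most $\|z^+-\tilde z^+\|$.

To prove (18), it remains to show that the squared distance between the first coordinates decreases by at least $17d^2$. Let $J$ be the interval between $t$ and $\tilde t$. Put $\Delta:=|\sigma(t)-\sigma(\tilde t)|$ and $\Delta_+:=|\sigma(t+1)-\sigma(\tilde t+1)|$. The Cauchy–Schwarz inequality gives
$$\Delta^2-\Delta_+^2\ge\Delta(\Delta-\Delta_+)=\int_J\frac{dr}{1+r}\int_J\frac{dr}{(1+r)(2+r)}\ge\Bigl(\int_J\frac{dr}{(2+r)^{3/2}}\Bigr)^2.$$
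For almost every $r\in[N,2N]$, where $N=N_{k-1}$,
$$\sqrt{17}\,\|q'(r)\|\le\sqrt{17}\,\bigl(|\beta'(r)|+\beta(r)\omega_k\bigr)\le\frac{3\sqrt{17}}{80N^{3/2}}\le(3N)^{-3/2}\le(2+r)^{-3/2}.$$
Outside these intervals $q=0$. Hence $\Delta^2-\Delta_+^2\ge17d^2$, which proves (18).

Now let
$$D_n:=\{\rho\Phi(a(t,f)):0\le\rho\le1,\ n-1\le t\le n,\ f\in\mathcal K\},\qquad W(\rho\Phi(a)):=\rho\,e^{-\|Ga\|^2/2}\,\Phi(Va).$$
By (18), the mapping $\rho\Phi(a)\mapsto\rho\,\Phi(Va)\otimes\Phi(Ga)\in H\otimes H$ preserves norms and does not decrease inner products, so it is nonexpansive. Composing it with the linear contraction determined by $x\otimes y\mapsto\langle y,\Phi(0)\rangle x$ gives $W$. Thus $W$ is nonexpansive.

We write $e^{-\|Ga\|^2/2}=1-\kappa(t,f)$, and note that

$$\kappa(t,f)=1-e^{-b(t)\|f\|^2/4}\le b(t)\|f\|,\qquad\|Va-a\|\le\frac2{1+t}+\omega(t)\|\xi f\|.\tag{19}$$

The sets $D_n$ are compact. The two limit conditions of Lemma 3.1 follow from (19) and from $\sigma(t)\to\infty$. We obtain $T$ with $\|Tx-Wx\|\le(1+t)^{-2}$ for $x=\rho\Phi(a(t,f))$.

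(b) Fix $t\ge0$, $f\in\mathcal K$, $\rho\in[0,1]$, and $c\in(0,1]$. Abbreviate $\omega=\omega(t)$, $b=b(t)$, and $\kappa=\kappa(t,f)$, and put

$$s:=c(1-c)\omega^2,\qquad\hat f:=\varphi_s\cdot\bigl((1-cb)f+cb\bigr)\in\mathcal K.\tag{20}$$

With $a:=a(t,f)$ and $\hat a:=a(t+c,\hat f)$, we claim that

$$\bigl\|T_c(\rho\Phi(a))-\rho(1-c\kappa)\Phi(\hat a)\bigr\|\le K\bigl(c\,\varepsilon(t)+s\omega+s\|\xi f\|^2\bigr).\tag{21}$$

First compare $\bar a:=(1-c)a+cVa$ with $\hat a$. Their first coordinates differ by at most $c(1+t)^{-2}$. In the second coordinates, replace $\theta(t+1)-\theta(t)$ by $\omega$ and $\theta(t+c)-\theta(t)$ by $c\omega$. This costs at most $2c(\omega(t)-\omega(t+1))$. Up to the factor $e^{i\theta(t)\xi}$, the remaining difference is
$$\bigl[1-c+ce^{i\omega\xi}-e^{ic\omega\xi}\varphi_s\bigr]f+cb\bigl[e^{i\omega\xi}-e^{ic\omega\xi}\varphi_s\bigr](1-f).$$

By Taylor's formula, $(1-c)e^{-ic\omega\xi}+ce^{i(1-c)\omega\xi}$ differs from $1-s\xi^2/2$ by at most $s\omega|\xi|^3/6$. Since $|e^{-y}-1+y|\le y^{3/2}$ for $y\ge0$, the function $\varphi_s$ differs from $1-s\xi^2/2$ by at most $s\omega|\xi|^3/2$. So the first bracket has modulus at most $s\omega|\xi|^3$. The second has modulus at most $2\omega|\xi|$. With (17), we get
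$$\|\bar a-\hat a\|\le K(c\,\varepsilon(t)+s\omega).$$

By (6), the left side of (21) is at most
$$c(1+t)^{-2}+c(1-c)\|Va-a\|^2+\|\bar a-\hat a\|+c\kappa\|Va-\hat a\|.$$
Since $\|Va-\hat a\|\le\|Va-a\|+\|\bar a-\hat a\|$, inequality (21) follows from (17) and (19).

(c) Write $t_n=t_n^\mu$ and $b_n=b(t_n)$. Start from $f_1:=0$ and $\rho_1:=1$. Define $s_n$ and $f_{n+1}$ by (20) with $(t,f,c)=(t_n,f_n,\mu_n)$, and put $\rho_{n+1}:=\rho_n(1-\mu_n\kappa(t_n,f_n))$.

For $t_n\in[2N_{k-1},N_k)$ we have $b_n=0$. By (11), the corresponding $s_n$ add up to at least
$$\omega_k^2\bigl(\tau_\mu(N_k)-2N_{k-1}-1\bigr)\ge k^4/2.$$
At the first node in $I_{k+1}$ we therefore have $0\le f_n\le\varphi_{k^4/2}$, and so $\|f_n\|\le1/k$. In general $\|f_{n+1}\|\le\|f_n\|+\mu_nb_n$. Since $b$ vanishes on $I_k\setminus[N_{k-1},2N_{k-1}]$, (17) gives $\sum_{t_n\in I_k}\mu_nb_n\le1/k$. Consequently $\|f_n\|\le3/k$ whenever $t_n\in I_k$, and

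$$\sum_n\mu_nb_n\|f_n\|\le\sum_k\frac3{k^2}<\infty.\tag{22}$$

By (19), this implies $\inf\rho_n>0$. Next, (11) gives

$$\sum_ns_n\omega(t_n)\le\sum_k\omega_k^3\bigl(\tau_\mu(N_k)+1\bigr)\le\sum_k2^{-k}(k^4+1)<\infty.\tag{23}$$

Finally, let $g_n:=(1-\mu_nb_n)f_n+\mu_nb_n$, so that $f_n\le g_n\le f_n+\mu_nb_n$. From $1-e^{-y}\ge y-y^2/2$ we get
$$\|g_n\|^2-\|f_{n+1}\|^2\ge\int(1-e^{-s_n\xi^2})f_n^2\,d\nu\ge s_n\|\xi f_n\|^2-\tfrac32s_n^2.$$
Since $s_n\le\omega(t_n)$, it follows that
$$s_n\|\xi f_n\|^2\le\|f_n\|^2-\|f_{n+1}\|^2+2\mu_nb_n\|f_n\|+\mu_n\varepsilon(t_n)+\tfrac32s_n\omega(t_n).$$
By (13), (22), and (23), $\sum s_n\|\xi f_n\|^2<\infty$. So (21) shows that the sequence $\rho_n\Phi(a(t_n,f_n))$ has summable $\mu$-defects. Lemma 3.1(i) gives $T\notin\mathcal S(\mu)$.

(d) Put $\Gamma(t):=\Phi(a(t,1))$. For $f=1$ we have $\hat f=\varphi_s$ and $\|\varphi_s-1\|\le s$, so (21) gives

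$$\bigl\|T_c(\rho\Gamma(t))-\rho(1-c\kappa(t,1))\Gamma(t+c)\bigr\|\le K\bigl(c\,\varepsilon(t)+c(1-c)\omega(t)^2\bigr).\tag{24}$$

The second coordinates of the points $a(t,f)$ lie in the unit ball of $Z$. The formula for the kernel therefore gives

$$\langle z,\Gamma(u)\rangle\ge e^{-2}\langle z,\Phi(a(u,f))\rangle\qquad(u\ge0,\ f\in\mathcal K),\tag{25}$$

first for $z\in D$ and then for $z\in C$.

Suppose that $T\notin\mathcal S(\lambda)$. Take the $\lambda$-orbit $\{z_n\}$ of Lemma 3.1(ii), and put $\eta:=\ell^2/(2e^2)$. By (25), for each large $m\in\mathcal M$ there is $u=u(m)$ with $\langle z_m,\Gamma(u)\rangle\ge\eta$, and $u(m)\to\infty$. Hence
$$\|z_m-\eta\Gamma(u)\|^2\le\|z_m\|^2-\eta^2.$$

For $n\ge m$, define
$$u_n:=u+t_n^\lambda-t_m^\lambda,\qquad\rho_m:=\eta,\qquad\rho_{n+1}:=\rho_n\bigl(1-\lambda_n\kappa(u_n,1)\bigr).$$
On the middle half of $[N_{k-1},2N_{k-1}]$ we have $\kappa(t,1)\ge b(t)/8\ge1/(KkN_{k-1})$. For large $k$, the weights $\lambda_n$ with $u_n$ in that middle half add up to at least $N_{k-1}/4$. Since $\sum1/k=\infty$, we obtain $\rho_n\to0$.

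By (24), (13), and (14), the sum of the $\lambda$-defects of $\{\rho_n\Gamma(u_n)\}_{n\ge m}$ is $o(1)$ as $m\to\infty$ in $\mathcal M$. Lemma 2.1(iii) now gives
$$\ell=\lim_{n\to\infty}\|z_n-\rho_n\Gamma(u_n)\|\le\sqrt{\|z_m\|^2-\eta^2}+o(1).$$
In the limit $\ell\le\sqrt{\ell^2-\eta^2}$, a contradiction. □

**Remark 3.1** If (10) holds, then $\sum\mu_n(1-\mu_n)=\infty$. By [12], the mapping in Theorem 3.3 therefore cannot be replaced by a linear one.

The three theorems combine into the classification announced in Section 1.

**Corollary 3.1** *Let $\dim H=\infty$, and let $\lambda$ and $\mu$ be schedules. The following are equivalent:*

(i) $\mathcal S(\lambda)\subset\mathcal S(\mu)$;

(ii) $\mathcal S(\lambda)=\mathcal S(\mu)$;

(iii) $1+\tau_\lambda\asymp1+\tau_\mu$.

*Proof* Theorem 3.1 shows that (iii) implies (ii), and (ii) implies (i). If (iii) fails, then (10) holds, possibly after exchanging $\lambda$ and $\mu$. Theorems 3.2 and 3.3 then exclude both inclusions. □

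We return to iteration (2), with $\alpha_n\equiv0$ and $r_n\in(0,1)$. If $\mathrm{Fix}(T)=\{0\}$, then $0$ is the only solution of (1). For such $T$, call the weight $\alpha$ *good* if every run with $\sum r_n\|Ax_n\|<\infty$ converges strongly to $0$. Call it *bad* if there are $x_1\in H$ and $\epsilon>0$ such that every run from $x_1$ with $\sum r_n\|Ax_n\|\le\epsilon$ satisfies $\inf\|x_n\|\ge\epsilon$.

**Corollary 3.2** *Let $\dim H=\infty$. There are strongly nonexpansive $T',T'':H\to H$, each with fixed point set $\{0\}$, such that the following hold for every monotone, hemicontinuous $A$.*

(i) *For $T'$, every $\alpha\in(0,1)$ is good and $\alpha=1$ is bad.*

(ii) *For $T''$, every $\alpha\in(0,1)$ is bad and $\alpha=1$ is good.*

*Proof* The constant schedule $\alpha$ has damping function $(1-\alpha)t$. Take $T'$ and $T''$ from Theorems 3.2 and 3.3 with $\lambda\equiv1$ and $\mu\equiv1/2$. By Theorem 3.1, $\mathcal S(\alpha)=\mathcal S(1/2)$ for all $\alpha\in(0,1)$.

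The defects of a run are at most $r_n\|Ax_n\|$, so $\alpha$ is good when the mapping belongs to $\mathcal S(\alpha)$. Otherwise some orbit has norms bounded below by a number $2\epsilon>0$. Since the schedule is constant, we may start this orbit at index $1$. Lemma 2.1(iii) then shows that $\alpha$ is bad. □

**Remark 3.2** Theorem 3.1 of [3] assumes both $\sum r_n<\infty$ and $\|x_n-y_n\|/r_n\to0$. Together these force $\sum\|x_{n+1}-x_n\|<\infty$. The runs that witness a bad weight converge weakly to $0$ but not strongly, so they cannot satisfy both assumptions.

## 4 Examples

In finite dimensions all the classes $\mathcal S(\lambda)$ coincide, by Lemma 2.1(ii). We therefore illustrate the results analytically, with $\dim H=\infty$.

**Example 4.1** Direct summation gives the following orders of growth.

| Schedule | Order of $1+\tau_\lambda(t)$ |
|---|---|
| any schedule with $\limsup\lambda_n<1$ | $1+t$ |
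| $\lambda_n=1-(n+1)^{-p}$, $0<p<1$ | $(1+t)^{1-p}$ |
| $\lambda_n=1-(n+1)^{-1}$ | $\log(2+t)$ |
| $\lambda_n=1-(n+1)^{-p}$ with $p>1$, or $\lambda_n\equiv1$ | $1$ |

The exponents $p\in(0,1]$ give a continuum of pairwise incomparable classes. All of these schedules satisfy the classical condition $\sum\lambda_n(1-\lambda_n)=\infty$.

**Example 4.2** Take $\alpha=1$ in (2), with $\{\alpha_n\}\subset[0,1)$ and $\limsup\alpha_n<1$, as in Theorems 3.1 and 3.2 of [3]. Then $\lambda_n=1-\alpha_n$ is bounded away from $0$, and Corollary 3.1 gives
$$\mathcal S(\lambda)=\mathcal S(1/2)\iff\liminf_{n\to\infty}\frac1n\sum_{k\le n}\alpha_k>0,\qquad\mathcal S(\lambda)=\mathcal S(1)\iff\sum_n\alpha_n<\infty.$$
For instance, using $(I+T)/2$ at every millionth step and $T$ otherwise gives the same class as using $(I+T)/2$ throughout. Using it only when $n$ is a square gives a class incomparable with both $\mathcal S(1/2)$ and $\mathcal S(1)$.

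**Example 4.3** The firmly nonexpansive mapping $(I+T'')/2$ is the resolvent $J_B$ of a maximal monotone operator $B$ whose only zero is $0$. The iterates of the reflected resolvent $2J_B-I=T''$ converge strongly from every point. The proximal point algorithm $x_{n+1}=J_Bx_n$ has an orbit that converges only weakly.

## 5 Conclusion

For strongly nonexpansive mappings with a fixed point in an infinite-dimensional Hilbert space, the growth of the damping function determines exactly which schedules give norm convergence for the same mappings. Schedules with different growth are incomparable. In particular, all constant weights in $(0,1)$ form one class, and the weight $1$, which strong nonexpansivity makes available, gains some mappings and loses others. These results concern the mode of convergence. They do not compare speeds, and for iteration (2) they cover only runs with $\sum r_n\|Ax_n\|<\infty$.
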